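# Multi-User Privacy Mechanism Design Within a Distribution-Free Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-user privacy problem of Zamani, Oechtering and Skoglund is considered. An agent holds independent pairs $(X_i,Y_i)$ of private and useful data, and each of $K$ users asks for a sub-vector of $Y$. One message $U$ with $I(X;U)\le\epsilon$ is released to maximize a weighted sum of the utilities. The known bounds on the optimum differ by an amount that grows with the size of the data.

First, an explicit expression is shown to give the optimum within $O(K2^K)$ nats, for all normalized weights, distributions, alphabets, numbers of components, demands and leakage levels. Next, the growth rate $2^K$ is shown to be optimal among efficient approximations: the expression can be estimated in randomized polynomial time, while achieving an error of $2^{\gamma K}$ is NP-hard for every $\gamma<1$. Finally, a closed form is obtained for one user, and the exact logarithmic term is found for memoryless data.

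## I. Introduction

Trade-offs between privacy and utility have been studied with information measures since the work of Yamamoto [1]. The privacy funnel is formulated in [2], and its zero-leakage version is reduced to a linear program in [3]. An agent who also sees the private data is considered in [4] under perfect privacy and in [5] under bounded leakage. The mechanisms in these two works rest on the Functional Representation Lemma and its strong version [6], which leaves a gap logarithmic in $I(X;Y)$.

For one user and zero leakage, the problem is equivalent to one-shot channel simulation and is now well understood. The loss for $n$ copies of a non-singular pair is $(\frac12+o(1))\ln n$ [7], [8]. The functional information gives the one-shot optimum within one nat [9]–[11]. Deciding whether the loss is zero is NP-complete [12].

Less is known for several users. Liu and Wang [13] solve the case in which each $X_i$ is a function of $Y_i$. The work closest to ours is [14], where $X_i$ and $Y_i$ are arbitrarily correlated; see also [15] for a related model. The bounds in [14, Theorems 2 and 3] differ by a sum of entropies and mutual informations, which is linear in the size of the data. The single-user results do not close this gap, because a message designed for one demand can be nearly useless for an overlapping demand.

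In this paper we define a quantity $\Phi_\epsilon$ through entropies of quantized information densities and one scalar minimization. We prove that the optimal utility satisfies
$$|h^K_\epsilon(P_{XY})-\Phi_\epsilon|=O(K2^K).$$
To our knowledge, a distribution-free gap for arbitrary pairs was previously available in the literature only for $K=1$ and $\epsilon=0$, where the constant of [9]–[11] is better than ours. The result also measures the price of serving all users with one message. For memoryless data under perfect privacy, the average loss can be $2^{K-2}\ln n$, although each user alone would lose only $\frac12\ln n$.

The mechanism combines known tools: Poisson proposals [6], quantization of the information density [7], rejection sampling with codebook-dependent coding weights [9], [10], and random binning [16]. What is new is their nesting along a tree determined by the demands, together with a matching converse. The hardness proof amplifies the colouring reduction of [12] by an argument of Razborov [17].

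## II. System Model and Problem Formulation

Let $(X_i,Y_i)$, $i\in[N]=\{1,\dots,N\}$, be independent pairs on finite alphabets. User $k\in[K]$ demands $C_k=Y_{S_k}$, where $S_k\subseteq[N]$. For $\epsilon\ge0$, the problem of [14] is
$$h^K_\epsilon(P_{XY})=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}\ \sum_{k=1}^K\lambda_kI(C_k;U).\tag{1}$$
After dropping users of weight zero, reordering and rescaling, we assume
$$\lambda_1\ge\dots\ge\lambda_K>0,\qquad \sum_k\lambda_k=1,\qquad \lambda_{K+1}:=0.$$

Information is measured in nats. For $i\in[N]$ and $A\subseteq[N]$, let
$$\mu_i=\sum_{k:\,i\in S_k}\lambda_k,\qquad \mu_A=\max_{i\in A}\mu_i,\qquad \imath_A=\ln\frac{P(Y_A|X_A)}{P(Y_A)},\qquad I_A=\mathbb E\,\imath_A .$$
Both $\imath_A$ and $I_A=I(X_A;Y_A)$ are additive over $A$. We write $h_\epsilon^K$ for (1). The chain rule gives, for every $U$,
$$H(Y_A|U)=I_A-I(X_A;U)+I(X_A;U|Y_A)+H(Y_A|X_A,U).\tag{2}$$

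**Remark 1.** The vector $(I(X;U),H(C_1|U),\dots,H(C_K|U))$ is the average of a continuous function of the posterior $P_{XY|U}$. The only constraint on this posterior is that its mean is $P_{XY}$. By Carathéodory's theorem, the achievable vectors form a compact convex set, and each is achieved by a finite-valued $U$. We may therefore use general $U$ in constructions and finite-valued $U$ in converses.

## III. Main Results

We first define $\Phi_\epsilon$. We then bound $h_\epsilon^K$ from both sides and study special cases.

Let $\mathcal A_j$ be the partition of $[N]$ into the nonempty cells of the Venn diagram of $S_1,\dots,S_j$. A *node of level $j$* is a pair $v=(j,A)$ with $j\in[K]$ and $A\in\mathcal A_j$. For $j<K$, its *children* are the one or two nodes $(j+1,A')$ with $A'\subseteq A$. The total number $m$ of nodes satisfies
$$m\le\min\{KN,\ 2^{K+1}-2\}.$$

Given $\theta\ge0$, attach to $v=(j,A)$ a precision and a quantized information density:
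$$\eta_v=\min\{\lambda_j,(\theta-\mu_A)^+\},\qquad W_v=\lceil\eta_v\imath_A\rceil .$$
Let $\mathbf W_v$ list $W_v$ and the corresponding variables of all descendants of $v$, and let $n_v$ be its length. Define
$$\Gamma_k(\theta)=\sum_{A\in\mathcal A_k:\,A\subseteq S_k}H(\mathbf W_{(k,A)}|Y_A),\qquad \Gamma(\theta)=\sum_k\lambda_k\Gamma_k(\theta),$$
$$\phi_\epsilon(\theta)=\theta\epsilon+\sum_{i=1}^N\big[\mu_iH(Y_i|X_i)+(\mu_i-\theta)^+I_i\big],$$
$$\boxed{\ \Phi_\epsilon=\inf_{\theta\ge0}\{\phi_\epsilon(\theta)-\Gamma(\theta)\}.\ }\tag{3}$$

Both bounds are proved in Lagrangian form. Put
$$\mathcal L_\theta(U)=\sum_k\lambda_kH(C_k|U)+\theta I(X;U),\qquad \ell_\theta=\sum_i\min\{\mu_i,\theta\}I_i .$$
Since $\phi_\epsilon(\theta)+\ell_\theta=\theta\epsilon+\sum_k\lambda_kH(C_k)$, Remark 1 and the minimax theorem give
$$h^K_\epsilon=\inf_{\theta\ge0}\Big\{\phi_\epsilon(\theta)+\ell_\theta-\min_U\mathcal L_\theta(U)\Big\}.\tag{4}$$

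### A. Upper bounds on $h^K_\epsilon(P_{XY})$

The idea is that, under any good mechanism, $(C_k,U)$ nearly determines every $W_v$ appearing in $\Gamma_k$. The term $I(X_{S_k};U|C_k)$ in (2) is then at least about $\Gamma_k$.

For an integer-valued $G$ and any real function $c$,
$$H(G|V)\le\ln\Big(2e\big(\mathbb E|G-c(V)|+\tfrac14\big)\Big).\tag{5}$$
To see this, add uniform noise on $[-\frac12,\frac12]$ to $G$. Then use the maximum-entropy property of the Laplace law and Jensen's inequality.

**Lemma 1.** *Let $X,Y,V$ be finite-valued, and let $\imath$ be the information density of $(X,Y)$. Let $W=\lceil\eta\imath\rceil$ with $0<\eta\le1$, and let $Z$ be a function of $(X,Y)$ that determines $Y$. Then*
$$H(W|Z,V)\le 6.5+\ln(1+\eta\delta),$$
*where $\delta=I(X;V)+I(X;V|Z,W)+H(Y|X,V)$.*

*Proof.* Write $H=H(W|Z,V)$ and
$$\xi=\ln\frac{P(X|V)}{P(X)}-\ln\frac{P(X|Z,W,V)}{P(X|Z,W)}+\ln P(Y|X,V).$$
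The negative part of a log-likelihood ratio has mean at most $1/e$, because $\ln t\le t/e$. Hence $\mathbb E|\xi|\le\delta+4/e$.

Since $(X,Y)$ and $(X,Z,W)$ determine each other,
$$P(X|V)P(Y|X,V)=P(Z,W|V)P(X|Z,W,V),\qquad P(X|Y)=P(Z,W|Y)P(X|Z,W).$$
Substituting these into $\xi$ gives
$$\imath-\ln P(W|Z)=\xi-\ln P(W|Z,V)+\ln\frac{P(Z|Y)}{P(Z|V)}.$$
The integer $G=W+\lfloor-\eta\ln P(W|Z)\rfloor$ is within $1$ of $\eta$ times the left side. The last term on the right is a function of $(Z,V)$. Since $1+\frac4e+\frac14<3$, (5) yields
$$H(G|Z,V)\le\ln(2e)+\ln(3+\eta\delta+H).$$

Now fix $Z=z$ and $G=g$. Every possible value $w$ of $W$ satisfies
$$g-w\le-\eta\ln P(w|z)<g-w+1.$$
Let $w^*$ be the largest possible value. A possible value $w^*-t$ with $t\ge1$ is then at most $e^{-(t-1)}$ times as likely as $w^*$. So the conditional mean of $|W-w^*+1|$ is at most $1+\sum_{s\ge1}se^{-s}<1.93$, and (5) gives $H(W|Z,G)\le2.5$.

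Adding the two bounds,
$$H\le4.2+\ln(3+\eta\delta+H).$$
Put $t=H-\ln(1+\eta\delta)$ and suppose $t>0$. Then $3+\eta\delta+H\le(1+\eta\delta)(3+t)$. Hence $t\le4.2+\ln(3+t)$, which forces $t\le6.5$. ∎

**Lemma 2.** *Let $v$ have level less than $j\le K$. Given the variables $W_{v'}$ of its children, $W_v$ takes at most $4/\lambda_j$ values.*

*Proof.* Let $v=(l,A)$ and assume $\eta_v>0$, since otherwise $W_v=0$. Each child has $\eta_{v'}\ge\min\{\lambda_j,\eta_v\}\ge\lambda_j\eta_v$. The children therefore confine $\eta_v\imath_A$ to an interval of length $2/\lambda_j$. This leaves at most $2/\lambda_j+2$ values. ∎

**Theorem 1.** *Let $c_1=m(8+\ln(Km))$. For every $U$ and every $\theta\ge0$,*
$$\mathcal L_\theta(U)\ge\ell_\theta+(\Gamma(\theta)-c_1)^+.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For every $\epsilon\ge0$,*
$$h^K_\epsilon\le\min\Big\{\Phi_\epsilon+c_1,\ \min_{\theta\ge0}\phi_\epsilon(\theta)\Big\}.$$

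*Proof.* Insert Theorem 1 into (4). ∎

**Remark 2.** At $\theta=\max_i\mu_i$, the value $\phi_\epsilon(\theta)$ is the upper bound of [14, Theorem 2] with its penalties $\delta_i$ deleted. So Theorem 2 is never weaker than that bound.

### B. Lower bounds on $h^K_\epsilon(P_{XY})$

The mechanism is built from the leaves upward. Each node resamples from the codebooks of its children, at its own precision.

Fix $v=(j,A)$ with $\eta_v>0$. Its descendants then have positive precision too. A *label* is a point $(y,\mathbf w)$ in the support of $(Y_A,\mathbf W_v)$. For an object $c$ carrying the label $(y,\mathbf w)$, put
$$R_v(c)=\frac{w_v}{\eta_v},\qquad p_v(c|x)=\frac{P(y,\mathbf w|x)}{P(y)}\,e^{-R_v(c)}.$$
If $(x,y)$ has positive probability and produces $\mathbf w$, then $p_v(c|x)=e^{\imath_A-R_v(c)}\in[e^{-1/\eta_v},1]$. Otherwise $p_v(c|x)=0$.

**Lemma 3.** *There exist a countable set of labelled candidates, a variable $U_v$ independent of $X_A$, numbers $\tau_v(c)\ge0$ determined by $U_v$, and a random candidate $J_v$ with label $(Y_A,\mathbf W_v)$, such that:*

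1. *$P(J_v=c\,|\,X_A=x,U_v)\le p_v(c|x)$.*
2. *$\mathbb E\,\tau_v(J_v)=n_v$.*
3. *For each label $(y,\mathbf w)$, the sum of $e^{-\tau_v(c)}$ over the candidates with that label has mean $P(y)e^{w_v/\eta_v}$.*
4. *For each descendant $v'=(j',A')$, the variable $U_v$ contains $U_{v'}$, and $(X_{A'},Y_{A'},U_{v'})$ has the law constructed for $v'$.*

*Proof.* We use induction from the leaves. We first define *proposals* $c'$ with rates $\kappa(c')$.

- If $v$ is a leaf, the proposals are the labels. Let $U'$ be constant, $\tau'=0$, $J'=(Y_A,W_v)$ and $\kappa(c')=P(y)e^{R_v(c')}$.
- Otherwise, take the constructions of the children $v'$ independently. A proposal consists of one candidate $c_{v'}$ per child and a value $w_v$, provided that together they form a label. Let $U'=(U_{v'})_{v'}$, $\tau'=\sum_{v'}\tau_{v'}$, $J'=((J_{v'})_{v'},W_v)$ and
$$\kappa(c')=\exp\Big(R_v(c')-\sum_{v'}R_{v'}(c_{v'})\Big).$$

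In both cases,
$$\pi(c'):=P(J'=c'|X_A,U')\le\kappa(c')\,p_v(c'|X_A)\le\kappa(c'),\tag{6}$$
$$\mathbb E\sum_{c'\text{ with label }(y,\mathbf w)}\kappa(c')e^{-\tau'(c')}=P(y)e^{w_v/\eta_v}.\tag{7}$$
For a leaf these are immediate. For other nodes they follow from properties 1 and 3 of the children, independence, and additivity of $\imath_A$.

Give each proposal $c'$ a Poisson process of rate $\kappa(c')$, with arrival times $T_{c',1}<T_{c',2}<\cdots$. These processes are independent of each other and of $(X_A,U')$. Let $U_v$ consist of $U'$ and all arrival times. The candidates are the pairs $(c',s)$, with the label of $c'$ and with $\tau_v(c',s)=\tau'(c')+T_{c',s}$.

Given $(X_A,U_v)$, accept each arrival independently with probability $\pi(c')/\kappa(c')$. Let $J_v$ be the earliest accepted candidate.

Given $(X_A,U')$, the accepted arrivals form independent Poisson processes whose rates $\pi(c')$ sum to one. So $J_v$ exists, its arrival time has mean one, and its proposal has law $\pi$. We may therefore take $J'$ to be this proposal, and read $Y_A$ from its label. This gives properties 2 and 4.

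Property 1 follows from (6), because a selected candidate must be accepted. Property 3 follows from (7) and $\mathbb E\sum_se^{-T_{c',s}}=\kappa(c')$. ∎

**Lemma 4.** *The variable $U_v$ satisfies*
$$H(Y_A|U_v)\le I_A+H(\mathbf W_v|Y_A)+n_v+1/\eta_v.\tag{8}$$
*Moreover, there is a variable $\hat U_v$ containing $U_v$ such that $I(X_A;\hat U_v)\le1/\eta_v$ and*
$$H(Y_A|\hat U_v)+I(X_A;\hat U_v)\le I_A+H(\mathbf W_v|Y_A)+4n_v.\tag{9}$$

*Proof.* We drop the subscripts $v$ and $A$. For nonnegative weights $q(c)$ determined by $V$, the cross-entropy bound gives
$$H(J|V)\le\mathbb E\ln\frac{\sum_cq(c)}{q(J)}.$$

Take $V=U$ and $q(c)=P(\mathbf w|y)e^{-R(c)-\tau(c)}$. The total weight has mean one by property 3. By Jensen's inequality and property 2,
$$H(J|U)\le\mathbb ER(J)+H(\mathbf W|Y)+n.\tag{10}$$
Since $R(J)\le\imath+1/\eta$ and $J$ determines $Y$, this proves (8).

Let $L=\lfloor e^{1/\eta}\rfloor\ge e^{1/\eta}/2$. Let $f$ assign independent uniform values in $[L]$ to the candidates, independently of everything else. Put $\hat U=(U,f,f(J))$. Then $I(X;\hat U)\le\ln L\le1/\eta$.

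Now take $q(c)=p(c|X)e^{-\tau(c)}$. The total weight $Q$ has mean one, by property 3 and the independence of $U$ and $X$. Also $q(J)\ge e^{-1/\eta-\tau(J)}$. Restrict these weights to the bin of $J$ and average over $f$ inside the logarithm:
$$H(J|X,\hat U)\le\mathbb E\ln\Big(1+\frac{Q}{Lq(J)}\Big)\le\mathbb E\,\tau(J)+\mathbb E\ln(1+2Q)\le n+\ln3.\tag{11}$$

The chain rule gives
$$H(J|\hat U)+I(X;\hat U)=H(J|U)-H(J|X,U)+H(J|X,\hat U).$$
Property 1 gives $H(J|X,U)\ge\mathbb ER(J)-I(X;Y)$. Combining these with (10), (11) and $2n+\ln3\le4n$ proves (9). ∎

**Theorem 3.** *Let $c_2=(K+4)m$. For every $\epsilon\ge0$,*
$$h^K_\epsilon\ge\Phi_\epsilon-c_2.$$

*Proof.* By (4), it suffices to find, for each $\theta$, a mechanism with $\mathcal L_\theta(U)\le\ell_\theta+\Gamma(\theta)+c_2$.

Let $D=\{i:\mu_i\ge\theta\}$. Call a node $(j,A)$ *active* if $\theta-\mu_A>\lambda_{j+1}$. Every descendant $(k,A')$ of an active node is active and has precision $\lambda_k$. A leaf is active exactly when its cell avoids $D$. So the cells of the topmost active nodes partition $D^c$.

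We release $Y_D$, which contributes $\theta I_D$ to $\mathcal L_\theta$. Each topmost active node $v=(j,A)$ is then treated independently.

If $j=1$ and $\eta_v=\lambda_1$, release $U_v$, which leaks nothing. In every other case release $\hat U_v$. In those cases the weight $\nu=\sum_{k\le j:\,A\subseteq S_k}\lambda_k$ satisfies $0\le\theta-\nu\le K\eta_v$:

- If $\eta_v=\theta-\mu_A$, then $\eta_v>\lambda_{j+1}$. So $\theta-\nu\le\eta_v+\sum_{l>j}\lambda_l\le K\eta_v$.
- If $\eta_v=\lambda_j$ and $j\ge2$, the parent $(j-1,P)$ is inactive. So $\theta\le\lambda_j+\mu_P\le\lambda_j+\nu+\sum_{l\ge j}\lambda_l\le\nu+K\eta_v$.

It follows that
$$\nu H(Y_A|\hat U_v)+\theta I(X_A;\hat U_v)\le\nu\big[H(Y_A|\hat U_v)+I(X_A;\hat U_v)\big]+K.$$

A user $k\le j$ demands all of $A$ or none of it. For these users apply (9), or apply (8) if $U_v$ was released. For a user $k>j$, split $S_k\cap A$ into cells of $\mathcal A_k$ and apply (8) to each, using property 4. The resulting terms are of four kinds.

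- The mutual informations, together with $\theta I_D$, sum to $\ell_\theta$.
- The subtrees used for user $k$ are disjoint and lie within those defining $\Gamma_k$. By independence, their entropy terms sum to at most $\Gamma_k(\theta)$.
- The multiples of the subtree sizes sum to at most $4m$ for each user.
- Each remaining term is $\lambda_k\cdot(1/\lambda_k)=1$ or $K$, and each node produces at most one. They sum to at most $Km$. ∎

**Remark 3.** The lower bound $L^1_\epsilon$ of [14, Theorem 3] assigns all leakage to one component, which requires a restriction on $\epsilon$. For example, take two fair bits $X_k=Y_k=C_k$, weights $(\frac23,\frac13)$ and $\epsilon=\frac32\ln2$. Then $L^1_\epsilon=\ln2$, whereas $h_\epsilon^K\le\phi_\epsilon(\frac13)=\frac56\ln2$. Theorem 3 above holds for all $\epsilon$. Where they apply, componentwise lower bounds can still be better if the data is small compared with $c_2$.

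**Corollary 1.** *For all distributions, demands, normalized weights and $\epsilon\ge0$,*
$$\Phi_\epsilon-(K+4)m\ \le\ h^K_\epsilon(P_{XY})\ \le\ \Phi_\epsilon+m\big(8+\ln(Km)\big).$$
*Since $m<2^{K+1}$, the two bounds differ by $O(K2^K)$ nats.*

The next result shows that the base $2$ cannot be lowered by any efficiently computable expression, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The input consists of the demands and of rational weights, tables $P_{X_iY_i}$ and leakage $\epsilon$.

**Theorem 4.**

1. *A randomized polynomial-time algorithm estimates $\Phi_\epsilon$ within $O(m)$, and hence $h_\epsilon^K$ within $O(K2^K)$, with probability at least $2/3$.*
2. *For every fixed $\gamma\in(0,1)$, approximating $h_0^K$ within $2^{\gamma K}$ is NP-hard, even for equal weights.*

*Proof.* See Appendix B. ∎

### C. Special case $\epsilon=0$ (perfect privacy)

At $\theta=2$, every node of level $j$ has precision $\lambda_j$, and the mechanism of Theorem 3 leaks nothing. So no minimization is needed:
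$$-c_2\le h_0^K-\sum_k\lambda_k\big[H(C_k|X)-\Gamma_k(2)\big]\le c_1.$$

### D. Special case $K=1$ (one user)

**Corollary 2.** *Let $K=1$ and $C_1=Y$, and let $\imath$ be the information density of $(X,Y)$. For $0\le\epsilon\le I(X;Y)$,*
$$\Big|\,h^1_\epsilon-H(Y|X)-\epsilon+H\Big(\Big\lceil\frac{\imath}{1+\epsilon}\Big\rceil\,\Big|\,Y\Big)\Big|\le9 .$$

*Proof.* Here $m=1$, $c_1=8$ and $c_2=5$. Let $F(\eta)=H(\lceil\eta\imath\rceil|Y)$. Among $\theta\le1$, the best choice in (3) is $\theta=1$. Hence
$$\Phi_\epsilon=H(Y|X)+\epsilon-\sup_{0\le\eta\le1}\{F(\eta)-\eta\epsilon\}.$$
With $\eta_0=1/(1+\epsilon)$, the supremum is at least $F(\eta_0)-1$. Given $\lceil\eta_0\imath\rceil$, the variable $\lceil\eta\imath\rceil$ takes at most $2+\eta/\eta_0\le3+\eta\epsilon$ values. So the supremum is at most $F(\eta_0)+\ln3$. ∎

### E. Special case of memoryless components

Fix the demands and weights. Let each $(X_i,Y_i)$ consist of $n$ i.i.d. copies of a fixed *non-singular* pair, meaning that its information density is not a function of the useful symbol alone. Let $\theta^*$ be the least $t\ge0$ with $\sum_{i:\mu_i>t}I_i\le\epsilon$; it minimizes $\phi_\epsilon$. Let $\epsilon^*=\epsilon-\sum_{i:\mu_i>\theta^*}I_i$ be the remaining budget.

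**Corollary 3.** *Uniformly in $n$ and $\epsilon$,*
$$h^K_\epsilon=\phi_\epsilon(\theta^*)-\frac{\ln n}{2}\sum_{\substack{A\in\mathcal A_K\\ \mu_A<\theta^*}}\mu_A-\ln\Big(1+\frac{\sqrt n}{1+\epsilon^*}\Big)\sum_{\substack{A\in\mathcal A_K\\ \mu_A=\theta^*}}\mu_A+O(1).$$

*Proof.* Uniformly in $\eta\in[0,1]$,
$$H(\lceil\eta\imath_A\rceil|Y_A)=\ln(1+\eta\sqrt n)+O(1).$$
The upper estimate is (5). For the lower estimate, fix a useful symbol given which the density is not constant. With probability $1-e^{-\Omega(n)}$ it occurs $\Omega(n)$ times in $Y_A$. On that event, the Berry–Esseen theorem bounds each conditional probability of $\lceil\eta\imath_A\rceil$ by $O(1/(\eta\sqrt n))$.

By Lemma 2, nodes other than leaves add only $O(1)$. Thus
$$\Gamma(\theta)=\sum_{A\in\mathcal A_K}\mu_A\ln\big(1+\eta_{(K,A)}\sqrt n\big)+O(1).$$
The sum is nondecreasing in $\theta$, so we may restrict (3) to $\theta=\theta^*+t$ with $t\ge0$. There,
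$$\phi_\epsilon(\theta)=\phi_\epsilon(\theta^*)+t\epsilon^*+\sum_{A\in\mathcal A_K:\,\mu_A>\theta^*}(\theta-\mu_A)^+I_A.$$
The cells contribute to $\Gamma$ as follows.

- A cell with $\mu_A<\theta^*$ contributes $\frac12\mu_A\ln n+O(1)$.
- A cell with $\mu_A>\theta^*$ contributes at most $(\theta-\mu_A)^+\sqrt n$. For large $n$ this is absorbed by $(\theta-\mu_A)^+I_A$.
- A cell with $\mu_A=\theta^*$ has $\eta\le\min\{t,1\}$, so $1+\eta\sqrt n\le\big(1+\frac{\sqrt n}{1+\epsilon^*}\big)(1+t\epsilon^*)$. The terms $\ln(1+t\epsilon^*)$ are absorbed by $t\epsilon^*$ up to $O(1)$.

This bounds $\Phi_\epsilon$ from below. The choice $t=t_0/(1+\epsilon^*)$, for a small constant $t_0>0$, attains the bound within $O(1)$. Now apply Corollary 1. ∎

For example, let $N=2^K-1$, with one component for each nonempty set of users, demanded by exactly those users. Then $\sum_A\mu_A=2^{K-1}$ and
$$h_0^K=\sum_k\lambda_kH(C_k|X)-2^{K-2}\ln n+O(1).$$

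## IV. Conclusion

The multi-user trade-off $h^K_\epsilon(P_{XY})$ has been determined within a gap that depends only on the number of users. Up to that gap, the loss caused by arbitrary correlation is an entropy of information densities, quantized at precisions set by the weights and by the price of leakage. The exponential rate of the gap is optimal for efficient approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor $K$ and the numerical constants are not claimed to be optimal.

## Appendix A: Proof of Theorem 1

**Step 1: removing heavy components.** Let $D=\{i:\mu_i\ge\theta\}$ and $U'=(U,X_D,Y_D)$. By the chain rule,
$$\sum_k\lambda_kH(Y_{S_k\cap D}|U)\ge\sum_{i\in D}\mu_iH(Y_i|U,Y_{D\cap[i-1]})\ge\theta H(Y_D|U).$$
By independence of the pairs,
$$H(Y_D|U)+I(X;U)\ge I(X;U,Y_D)\ge I_D+I(X_{D^c};U').$$
Together these give
$$\mathcal L_\theta(U)\ge\theta I_D+\sum_k\lambda_kH(Y_{S_k\setminus D}|U')+\theta I(X_{D^c};U').$$

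Replacing the pairs in $D$ by constants lowers $\ell_\theta$ by $\theta I_D$. It leaves $\Gamma(\theta)$ unchanged, since nodes meeting $D$ have $W_v=0$. We may therefore assume that these pairs are constant, so that $\ell_\theta=\sum_i\mu_iI_i$.

**Step 2: an identity.** For a union $T$ of cells of $\mathcal A_j$, let
$$Z^j_T=\big(Y_T,\ (\mathbf W_{(j,A)})_{A\in\mathcal A_j,\,A\subseteq T}\big).$$
For fixed $j$, the pairs $(X_A,Z_A^j)$, $A\in\mathcal A_j$, are independent. In particular, $\Gamma_k=H(Z^k_{S_k}|Y_{S_k})$. Define
$$r(T)=H(Y_T|X_T,U),\qquad a_k=I(X_{S_k};U|Z^k_{S_k}),\qquad d_k=H(Z^k_{S_k}|Y_{S_k},U),$$
$$b=\theta I(X;U)-\sum_k\lambda_kI(X_{S_k};U),\qquad \Delta=b+\sum_k\lambda_k\big(a_k+r(S_k)\big).$$
Since $I(X_{S_k};U|Y_{S_k})=\Gamma_k-d_k+a_k$, identity (2) gives
$$\mathcal L_\theta(U)=\ell_\theta+\Gamma(\theta)+\Delta-\sum_k\lambda_kd_k.\tag{12}$$

**Step 3: quantities controlled by $\Delta$.** Order $[N]$ arbitrarily and let $e_i=I(X_i;U|X_{<i})$. Then
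$$b=\sum_i(\theta-\mu_i)e_i+\sum_l\lambda_l\Big[\sum_{i\in S_l}e_i-I(X_{S_l};U)\Big].$$
Every term is nonnegative, because $e_i=0$ on $D$ and the $X_i$ are independent. Hence $\Delta\ge b\ge0$. As $d_k\le\Gamma_k$, (12) already gives $\mathcal L_\theta(U)\ge\ell_\theta$.

Placing a set $A$ last in the order, or placing $S_l$ last, gives respectively
$$(\theta-\mu_A)\,I(X_A;U|X_{A^c})\le b,\qquad \lambda_l\,I(X_{S_l};X_{S_l^c}|U)\le b.\tag{13}$$
Thus $\rho_l:=r(S_l)+I(X_{S_l};X_{S_l^c}|U)$ is at most $\Delta/\lambda_l$. For every $T\subseteq[N]$,
$$r(T\cup S_l)\le r(T)+\rho_l,\qquad r(T\cap S_l)\le r(T)+\rho_l.\tag{14}$$
The first inequality is subadditivity. For the second, with $S=S_l$,
$$r(T\cap S)-r(T)\le I(Y_{T\cap S};X_{T\setminus S}|X_{T\cap S},U)\le I(X_S,Y_S;X_{S^c}|U)\le\rho_l.$$

**Step 4: one node.** Fix $k$ and write $S=S_k$. Consider a node $v=(j,A)$ with $j\ge k$, $A\subseteq S$ and $\eta_v>0$. Put
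$$T=\bigcap_{l\le j:\,A\subseteq S_l}S_l,\qquad B=T\setminus A=T\cap\bigcup_{l\le j:\,A\not\subseteq S_l}S_l .$$
Both sets lie in $S$. Each is obtained from $\emptyset$ by at most $j$ unions and intersections with sets $S_l$, $l\le j$. By (14),
$$r(T),\ r(B)\le K\Delta/\lambda_j.\tag{15}$$

Apply Lemma 1 to $(X_A,Y_A)$ with $W=W_v$ and $V=(U,Z^j_B)$. Take $Z$ to be $Z_A^j$ with $W_v$ removed. By independence of the cells, the three terms of $\delta$ satisfy
$$I(X_A;V)\le I(X_A;U,X_B,Y_B)\le I(X_A;U|X_{A^c})+r(B),$$
$$I(X_A;V|Z^j_A)\le I(X_A;U|Z^j_S),$$
$$H(Y_A|X_A,V)\le r(T)+I(Y_A;X_B|X_A,V)\le r(T)+I(X_B;U|X_A,Z^j_S).$$
The last step uses
$$I(Y_A;X_B|X_A,V)\le I(X_B;U,X_A,Z^j_{S\setminus B}|Z^j_B)=I(X_B;U|X_A,Z^j_S).$$
Adding the three bounds,
$$\delta\le I(X_A;U|X_{A^c})+r(B)+r(T)+I(X_S;U|Z^j_S).$$
By Lemma 2,
$$I(X_S;U|Z^j_S)\le a_k+H(Z^k_S|Z^j_S)\le a_k+m\ln(4/\lambda_j).$$

We have $\eta_v\le\theta-\mu_A$ and $\eta_v\le\lambda_j\le\lambda_k$. Also $x\ln(4/x)\le\ln4$ on $(0,1]$. With (13) and (15), these give
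$$1+\eta_v\delta\le1+b+2K\Delta+\lambda_ka_k+m\ln4\le3K(m+\Delta).$$
Lemma 1 now yields
$$H(W_v|Z,V)\le6.5+\ln\big(3K(m+\Delta)\big)\le8+\ln(Km)+\Delta/m.\tag{16}$$

**Step 5: summation.** List the nodes $(j,A)$ with $j\ge k$ and $A\subseteq S_k$ by decreasing level. Within level $j$, list them by decreasing number of sets $S_1,\dots,S_j$ that contain $A$.

Each cell of $B$ lies in more of these sets than $A$ does. So the pair $(Z,V)$ used for a node is determined by $Y_{S_k}$, $U$ and the variables of earlier nodes. Nodes with $\eta_v=0$ contribute nothing.

The chain rule and (16) give $d_k\le c_1+\Delta$ for every $k$. Substituting into (12) gives $\mathcal L_\theta(U)\ge\ell_\theta+\Gamma(\theta)-c_1$. ∎

## Appendix B: Proof of Theorem 4

**Part 1.** Choose an integer $L\ge1$, polynomial in the input length, such that $P_{XY}\ge e^{-L}$ on its support. Then $|\imath_A|\le L$. We may assume $\epsilon\le L$. Indeed, for larger $\epsilon$ we have $h^K_\epsilon=\sum_k\lambda_kH(C_k)=\phi_\epsilon(0)$. In that case $\phi_\epsilon(\theta)\ge\phi_\epsilon(0)+\sum_i(\theta-\mu_i)^+I_i$, and the procedure below can be run with $L$ replaced by $\lceil\epsilon\rceil$ if $\epsilon\le(m+1)L$. If $\epsilon>(m+1)L$, then (5) gives $\Gamma(\theta)\le m\theta L+O(m)$, so $\Phi_\epsilon=\phi_\epsilon(0)+O(m)$.

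For $\theta\ge2$, $\Gamma$ is constant and $\phi_\epsilon$ is nondecreasing. So we may restrict (3) to $[0,2]$.

Restrict $\theta$ further to a grid of spacing $1/L$. Replace each $\imath_i$ by a multiple of $1/N$ within distance $1/N$ of it. This changes $\phi_\epsilon$ by at most $1$ and each $W_v$ by at most $2$. Hence $\Gamma$ changes by at most $m\ln5$.

For the rounded variables, $P(\mathbf w|y)$ is computable in polynomial time. Starting from the leaves, convolve the conditional laws of the rounded sums, and at each node delete the values inconsistent with $w_v$. Each sum takes $O(NL)$ values. Since $0\le-\ln P(\mathbf W_v|Y_A)\le L$, Hoeffding's inequality shows that polynomially many samples estimate all the required entropies within $1$.

**Part 2.** We reduce from graph 3-colourability, which is NP-complete [18].

*A hard pair.* This step is a quantitative version of the reduction in [12]. Given a graph, form *points* $(z,c)$, where $z$ is a vertex or an edge and $c\in\mathbb Z_3$. Form the following *triples*:

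- $\{(u,0),(u,1),(u,2)\}$ for each vertex $u$;
- $\{(u,c),(u',c),(uu',c)\}$ for each edge $uu'$ and each $c$.

A set of points meeting every triple exactly once defines a proper colouring. Let $X_0$ be uniform on the $q$ triples, and let $Y_0$ be a uniform point of $X_0$. Write $I_0=I(X_0;Y_0)$ and
$$\psi=\inf_V\big[H(Y_0|V)+2I(X_0;V)\big]-I_0.$$

Suppose $\chi$ is a proper colouring. Extend it by giving each edge the colour missing from its ends. For $Y_0=(z,c)$, the variable $U_0=c-\chi(z)$ is independent of $X_0$ and has $I(Y_0;U_0)=\ln3=H(Y_0|X_0)$.

Conversely, suppose $\psi<1/(18q^2)$. By (2), some posterior $Q$ of $(X_0,Y_0)$ satisfies
$$D(Q_X\|P_X)+D(Q\|Q_YP_{X|Y})+H_Q(Y|X)<\frac1{18q^2}.$$
Let $s(y)$ be $Q_Y(y)$ divided by the number of triples containing $y$. By Pinsker's inequality, for every triple $x$ and every $y\in x$,
$$Q_X(x)\ge\frac5{6q},\qquad |Q(x,y)-s(y)|\le\frac1{6q}.$$
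An entropy is at least one minus the largest probability, so $Q_X(x)-\max_yQ(x,y)\le1/(18q)$. Hence $\{y:s(y)>1/(2q)\}$ meets every triple exactly once. Therefore $\psi\ge1/(18q^2)$ whenever the graph is not 3-colourable.

*Amplification.* Let $K$ be even. Take $N=\binom K{K/2}$ independent copies of $(X_0,Y_0)$, indexed by the subsets of $[K]$ of size $K/2$. Let $S_k$ consist of the indices containing $k$, and let $\lambda_k=1/K$.

For $U$ independent of $X$, put
$$g(T)=H(Y_T|U)-|T|I_0,\qquad \Sigma=\sum_kg(S_k).$$
The utility of $U$ is $\frac N2\ln3-\Sigma/K$. The function $g$ is submodular, and (2) gives $g(T)\ge H(Y_T|X_T,U)\ge0$. If the graph is colourable, independent copies of $U_0$ achieve $\Sigma=0$. We show that in every case
$$N\psi\le6K\Sigma.\tag{17}$$

First, order the components with $S_k^c$ before $S_k$. The sets $S_l$, $l\ne k$, cover each element of $S_k^c$ exactly $K/2$ times and each element of $S_k$ exactly $K/2-1$ times. The chain rule gives
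$$\sum_{l\ne k}g(S_l)\ge g(S_k^c)+(K/2-1)\,g([N]).$$
Thus $g([N])\le g(S_k)+g(S_k^c)\le\Sigma$.

Next we use Razborov's argument [17]. Let $T_j$ be a uniformly random union of cells of $\mathcal A_j$, with $T_0$ uniform on $\{\emptyset,[N]\}$. For independent copies $T,T'$ of $T_{j-1}$, we may write
$$T_j=(T\cap S_j)\cup(T'\cap S_j^c)=(T\cup S_j^c)\cap(T'\cup S_j).$$
A nonnegative submodular function is subadditive under both union and intersection. Hence
$$2g(T_j)\le g(T\cap S_j)+g(T'\cup S_j)+g(T'\cap S_j^c)+g(T\cup S_j^c).$$
Taking expectations and using submodularity again,
$$2\,\mathbb Eg(T_j)\le2\,\mathbb Eg(T_{j-1})+g(S_j)+g(S_j^c).$$
The cells of $\mathcal A_K$ are singletons. So a uniformly random $T\subseteq[N]$ has $\mathbb Eg(T)\le(K+1)\Sigma/2\le K\Sigma$.

Finally, for $i\notin T$, the definition of $\psi$ gives
$$\psi\le H(Y_i|U,Y_T)-I_0+2I(X_i;U,Y_T).$$
We sum over $i\notin T$ and take expectations. By symmetry and the chain rule,
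$$\mathbb E\sum_{i\notin T}\big[H(Y_i|U,Y_T)-I_0\big]=\mathbb E\sum_{i\in T}\big[H(Y_i|U,Y_{T\setminus\{i\}})-I_0\big]\le\mathbb Eg(T).$$
By independence,
$$\sum_{i\notin T}I(X_i;U,Y_T)\le I(X_{T^c};Y_T|U,X_T)\le g(T).$$
Hence $N\psi/2\le3\,\mathbb Eg(T)$, which proves (17).

So $h_0^K=\frac N2\ln3$ for a colourable graph. Since $N\ge2^K/(K+1)$, for any other graph $h_0^K$ is smaller by at least
$$\frac{2^K}{108K^2(K+1)q^2}.$$
For fixed $\gamma<1$, this exceeds $3\cdot2^{\gamma K}$ for some even $K=O(\log q)$. The instance then has polynomial size, and an approximation within $2^{\gamma K}$ decides colourability. ∎
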